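# The exact order of the cost of impulse controls for the 1-D heat equation with dynamic boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation on $(a,b)$ with dynamic boundary conditions, controlled by one impulse at a time $\tau<T$. When the control region $\omega\Subset(a,b)$ is a finite union of intervals, we determine the cost of reducing the state by a factor $\varepsilon\le 1/2$ at time $T$, up to factors independent of $\varepsilon$. It is
$$\Lambda^{\pm1/2}e^{\gamma\Lambda},\qquad \Lambda=\frac{b-a}{\pi}\sqrt{\frac{\log(1/\varepsilon)}{T-\tau}},$$
where the rate $\gamma$ and the sign are given by a Green function associated with $\omega$. For measurable regions $\omega\Subset(a,b)$ of positive measure, we obtain the best upper bound on the rate in terms of $|\omega|$. The proofs compare sums of eigenfunctions with polynomials, uniformly in the number of terms. They also yield a refined logarithmic convexity estimate and a finite algorithm for controls of optimal order.

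## 1. Introduction and main results

An impulse control describes an intervention that is very brief compared with the evolution on which it acts. For a diffusion, one localized impulse can bring the state as close to zero as desired, but its size grows with the accuracy required. This paper determines that growth for the system
$$
\begin{cases}
\partial_t\psi-\partial_{xx}\psi=0, & x\in(a,b),\ t\in(0,T)\setminus\{\tau\},\\
\partial_t\psi(a,t)=\partial_x\psi(a,t),\quad \partial_t\psi(b,t)=-\partial_x\psi(b,t), & t\in(0,T)\setminus\{\tau\},\\
\Psi(\tau)=\Psi(\tau^-)+(\mathbb 1_\omega h,0,0),\\
\Psi(0)=\Psi^0 .
\end{cases}\tag{1.1}
$$
The state $\Psi=(\psi,\psi(a,\cdot),\psi(b,\cdot))$ lies in $\mathbb L^2=L^2(a,b)\times\mathbb R^2$, with norm $\|\cdot\|$. It represents the temperature of a bar and of two heat reservoirs at its ends. The control is $h\in L^2(\omega)$, with norm $\|h\|_\omega$. The cost $K(T,\varepsilon)$ is the least size of control that achieves $\|\Psi(T)\|\le\varepsilon$ for every datum of norm one (Definition 4.1).

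Chorfi, El Guermai, Maniar and Zouhair [3] proved, by a Carleman commutator method, that for every nonempty open $\omega\Subset(a,b)$
$$K(T,\varepsilon)\le \mathcal M_1e^{\mathcal M_2/(T-\tau)}\varepsilon^{-\delta}\tag{1.2}$$
with some positive constants $\mathcal M_1,\mathcal M_2,\delta$. They treated higher dimensions, with surface diffusion, in [4, 5]. For Dirichlet conditions, Phung, Wang and Xu [13, Theorem 3.1] obtained the stronger bound
$$K(T,\varepsilon)\le e^{C(1+\frac1{T-\tau})}\exp\Big(C\sqrt{\tfrac{\log(1/\varepsilon)}{T-\tau}}\Big).\tag{1.3}$$
They also showed that $\sqrt{\log(1/\varepsilon)}$ is the right scale in the underlying observation estimate [13, Remark 2.3]. That estimate is equivalent to the Lebeau–Robbiano spectral inequality; see [12, 13], and [8, 10] for recent one-dimensional versions. These results concern $\log K$ up to a multiplicative constant. We do not know of earlier work identifying this constant, even for Dirichlet conditions. Here we determine $K$ itself up to a multiplicative constant.

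Let $\omega\Subset(a,b)$ be a nonempty finite union of open intervals, and put
$$\kappa=\frac{b-a}{\pi},\qquad E=\Big\{\cos\frac{x-a}{\kappa}:x\in\overline\omega\Big\},\qquad \Lambda(t,\varepsilon)=\kappa\sqrt{\frac{\log(1/\varepsilon)}t}.$$
Let $g$ be the Green function of $\overline{\mathbb C}\setminus E$ with pole at infinity, extended by zero on $E$. Define
$$\gamma=\gamma(\omega)=\max_{[-1,1]}g>0,\qquad 
\sigma=\begin{cases}\ \ \,1/2&\text{if }\gamma=\max\{g(-1),g(1)\},\\ -1/2&\text{otherwise.}\end{cases}\tag{1.4}$$
Our main result, Theorem 4.2, gives for fixed $0<\tau<T$ and all $\varepsilon\in(0,1/2]$
$$c\,\Lambda^{\sigma}e^{\gamma\Lambda}\le K(T,\varepsilon)\le C\,\Lambda^{\sigma}e^{\gamma\Lambda},\qquad\Lambda=\Lambda(T-\tau,\varepsilon),\tag{1.5}$$
and it tracks the dependence of $c$ and $C$ on $T$ and $\tau$.

For one interval $\omega=(a+\kappa\alpha_1,a+\kappa\alpha_2)$, we have $g(\xi)=\operatorname{arcosh}\big|\frac{2\xi-\cos\alpha_1-\cos\alpha_2}{\cos\alpha_1-\cos\alpha_2}\big|$ on $\mathbb R\setminus E$. Hence
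$$\sigma=\frac12,\qquad \gamma=\log\cot\frac{\alpha_2-\alpha_1}{4}+\Big|\log\tan\frac{\alpha_1+\alpha_2}{4}\Big|.\tag{1.6}$$

The eigenfrequencies of (1.1) are not equally spaced, so sums of eigenfunctions are not trigonometric polynomials. Moreover, the relevant sums are exponentially small on $\omega$, which rules out a term-by-term perturbation argument. We show instead that a sum of eigenfunctions is pointwise comparable to the cosine polynomial with the same zeros.

This comparison draws on several known ideas. Regarding a determinant of eigenfunctions as a many-particle ground state is Gelfand's idea, developed in [2]. The maximum principle and the continuity method for ground states go back to [15], and the use of the signs of a Hessian is in the spirit of [11]. We also use the Darboux–Crum transformation [7], the simplest Dixon–Anderson integral [1], and classical arguments on extremal polynomials [6, 17]. The passage between spectral inequalities and estimates at one time follows [12, 13].

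To state the key estimates, let $\mathbf A$ be the generator of the uncontrolled system and let $X_n$ be the real span of its first $n+1$ eigenfunctions. We identify a continuous function $u$ with $(u,u(a),u(b))$, and write $\|u\|_1=\int_a^b|u|+|u(a)|+|u(b)|$.

**Lemma 1.1.** *Let $\omega\Subset(a,b)$ be a nonempty finite union of open intervals. There are $c,C>0$, depending only on $a,b,\omega$, with the following properties.*

*(i) For all $n\ge1$ and $u\in X_n$,*
$$\max_{[a,b]}|u|\le Cn^{1/2}e^{\gamma n}\|u\|_\omega,\qquad \|u\|_1\le Cn^{\sigma}e^{\gamma n}\|u\|_\omega.\tag{1.7}$$

*(ii) For every $n\ge1$ there is a nonzero $u\in X_n$ such that*
$$u\ge0,\qquad \|u\|_1\ge c\,n^{\sigma}e^{\gamma n}\|u\|_\omega.\tag{1.8}$$

*(iii) For $T>0$ and $U(t)=e^{t\mathbf A}U^0$ with $U^0\in\mathbb L^2\setminus\{0\}$,*
$$\|U(T)\|\le e^{C(1+1/T)}(1+\Lambda)^{1/2}e^{\gamma\Lambda}\|U(T)\|_\omega,\qquad \Lambda=\Lambda\Big(T,\frac{\|U(T)\|}{2\|U^0\|}\Big).\tag{1.9}$$

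**Remark 1.2.**

- For $\gamma',\delta>0$, Young's inequality gives
$$\gamma'\Lambda(t,\varepsilon)\le\delta\log\frac1\varepsilon+\frac{\kappa^2\gamma'^2}{4\delta t}.\tag{1.10}$$
Take $\gamma'=\gamma+\frac12$ and $\delta=\frac{1-\beta}\beta$. Then (1.9) implies the logarithmic convexity estimate of [3, Lemma 1.1], namely $\|U(T)\|\le(e^{C_\beta(1+1/T)}\|U(T)\|_\omega)^\beta\|U^0\|^{1-\beta}$, for every $\beta\in(0,1)$.
- By (1.6), among intervals of a given length the centered one has the smallest rate. The rate tends to twice that value as the interval approaches an end of the bar.

Section 2 describes the spectrum, and Section 3 proves Lemma 1.1. The cost is estimated in Section 4. Section 5 gives the algorithm, and Section 6 contains final remarks.

## 2. Wellposedness and spectrum of the system

The operator
$$\mathbf A(u,u(a),u(b))=(u'',u'(a),-u'(b)),\qquad u\in H^2(a,b),$$
is self-adjoint and generates a contraction semigroup on $\mathbb L^2$; see [3, Section 2]. Its resolvent is compact. The solution of (1.1) satisfies
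$$\Psi(\tau)=e^{\tau\mathbf A}\Psi^0+(\mathbb 1_\omega h,0,0),\qquad \Psi(T)=e^{(T-\tau)\mathbf A}\Psi(\tau).\tag{2.1}$$

**In all proofs we use the variables $(x-a)/\kappa$ and $t/\kappa^2$.** The interval becomes $(0,\pi)$, and the boundary conditions become $u_t(0)=\kappa u_x(0)$ and $u_t(\pi)=-\kappa u_x(\pi)$. The inner product is taken to be
$$\langle u,v\rangle=\int_0^\pi uv+\kappa^{-1}\big(u(0)v(0)+u(\pi)v(\pi)\big).$$
Norms of states and of controls are multiplied by the same factor, so $K$ is unchanged. In these variables $E=\cos\overline\omega$ and $\Lambda(t,\varepsilon)=\sqrt{\log(1/\varepsilon)/t}$.

Solving the eigenvalue problem, we find that the eigenvalues of $-\mathbf A$ are $\mu_k^2$, $k\ge0$, with eigenfunctions
$$\phi_k(x)=\cos(\mu_kx+\theta_k),\qquad\theta_k=\arctan\frac{\mu_k}\kappa,\qquad\pi\mu_k+2\theta_k=k\pi.\tag{2.2}$$
Thus $\mu_0=0$ and $\phi_0=1$. For $k\ge1$ we have
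$$k-1<\mu_k<k,\qquad \|\phi_k\|^2=\frac\pi2+\frac{\kappa}{\kappa^2+\mu_k^2}.$$
Since $|\phi_k|\le1$, expansion in eigenfunctions gives
$$\|e^{\tau\mathbf A}u\|\le C\Big(\sum_{k\ge0}e^{-2\tau\mu_k^2}\Big)^{1/2}\|u\|_1\le C(1+\tau^{-1/4})\|u\|_1.\tag{2.3}$$

## 3. Spectral and logarithmic convexity estimates

We write $A\asymp B$ if $C^{-1}B\le A\le CB$. The constant $C$ never depends on $n$ or on the points involved.

For a finite list $z$ of points of $[0,\pi]$, put
$$V(z)=\prod_{i<j}(\cos z_i-\cos z_j),\qquad D(z)=V(z)\prod_j\sin z_j .$$
For $\mathbf x=(x_0<\dots<x_n)$ and $y=(y_1,\dots,y_n)$, write $y\prec\mathbf x$ if $x_{j-1}<y_j<x_j$ for all $j$. If $f_0=1$ and $f_1,\dots,f_n$ are $C^1$, subtracting consecutive rows gives
$$\det\big(f_k(x_j)\big)_{0\le j,k\le n}=\int_{y\prec\mathbf x}\det\big(f_k'(y_j)\big)_{1\le j,k\le n}\,dy.\tag{3.1}$$
For $f_k=(-\cos)^k$ this reads
$$V(\mathbf x)=n!\int_{y\prec\mathbf x}D(y)\,dy.\tag{3.2}$$

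*Proof of Lemma 1.1.* There are seven steps. The first four reduce the problem to polynomials.

**Step 1. Dirichlet determinants.** Let $q$ be real and Lipschitz on $[0,\pi]$, and let $v_1,\dots,v_m$ be the first $m$ Dirichlet eigenfunctions of $-\partial_{xx}+q$. On $\Sigma=\{0<z_1<\dots<z_m<\pi\}$, set $W(z)=\det(v_k(z_j))/D(z)$. We claim that $W$ has no zero and that
$$\sup_\Sigma|W|\le e^{\pi\|q'\|_\infty}\inf_\Sigma|W|.\tag{3.3}$$

Suppose first that $q$ is a cosine polynomial. For $s\in[0,1]$, let $W_s$ correspond to the potential $sq$, with the normalization $v_k'(0)=1$. Each $v_k$ is entire and odd about $0$ and $\pi$. Hence $v_k(x)=\sin x\,f_k(\cos x)$ with $f_k$ entire, and $f_k$ depends continuously on $s$, locally uniformly.

An alternating entire function is divisible by the Vandermonde determinant. So $W_s$ extends to a smooth symmetric function on the cube $[0,\pi]^m$, jointly continuous in $(s,z)$. It is not identically zero, because the $v_k$ are linearly independent. For $s=0$ each $f_k$ is a polynomial of degree $k-1$, so $W_0$ is a nonzero constant. In particular $\Delta D=-e_mD$, where $e_m=1^2+\dots+m^2$.

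Assume that $W_s$ has no zero on the cube. Put $\ell=\log D$ and $p=\nabla\log|W_s|$, so that $p$ is bounded. Then $\Delta\ell+|\nabla\ell|^2=-e_m$. The determinant $W_sD$ solves an eigenvalue equation for $-\Delta+s\sum_jq(z_j)$, and therefore
$$\operatorname{div}p+|p|^2+2\nabla\ell\cdot p=s\sum_jq(z_j)+\text{const}\quad\text{in }\Sigma.$$
Differentiating in $z_i$, and writing $\ell_{ij}=\partial_i\partial_j\ell$, we get
$$\Delta p_i+2(p+\nabla\ell)\cdot\nabla p_i+2\sum_j\ell_{ij}p_j=sq'(z_i).\tag{3.4}$$
From $\cos z_i-\cos z_j=2\sin\frac{z_i+z_j}2\sin\frac{z_j-z_i}2$ we compute
$$
\begin{aligned}
\ell_{ij}&=\tfrac14\csc^2\tfrac{z_i-z_j}2-\tfrac14\csc^2\tfrac{z_i+z_j}2\ge0\qquad(j\ne i),\\
\sum_j\ell_{ij}&=-\csc^2z_i-\tfrac12\sum_{j\ne i}\csc^2\tfrac{z_i+z_j}2\le-\tfrac{m+1}2 .
\end{aligned}\tag{3.5}
$$
The first inequality holds because $\sin^2\frac{z_i+z_j}2-\sin^2\frac{z_i-z_j}2=\sin z_i\sin z_j>0$.

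Fix $\rho\in\{-1,1\}$ and $\eta>0$. Since $\ell\to-\infty$ at $\partial\Sigma$, the quantity $\rho p_i(z)+\eta\ell(z)$ attains its maximum over all $i$ and $z\in\Sigma$. At a maximizing pair $(i,z)$,
$$\rho\nabla p_i=-\eta\nabla\ell,\qquad\rho\Delta p_i\le\eta(e_m+|\nabla\ell|^2),\qquad\rho p_j\le\rho p_i\ \text{ for all }j.$$
Thus $\rho$ times the first two terms of (3.4) is at most
$$\eta(e_m-|\nabla\ell|^2-2p\cdot\nabla\ell)\le\eta(e_m+|p|^2).$$
If $\rho p_i(z)\ge0$, then (3.4) and (3.5) yield
$$(m+1)\,\rho p_i(z)\le\|q'\|_\infty+\eta\big(e_m+\sup|p|^2\big).$$
This is also true if $\rho p_i(z)<0$. For any $j$ and $z'\in\Sigma$, maximality gives $\rho p_j(z')\le\rho p_i(z)+\eta(\max\ell-\ell(z'))$. Letting $\eta\to0$, we obtain
$$|p_j|\le\frac{\|q'\|_\infty}{m+1}\quad\text{on }\Sigma.$$
Integration along segments of the convex set $\Sigma$ proves (3.3) for $W_s$. By symmetry and continuity the same bound holds on the cube.

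The set of $s$ for which $W_s$ has no zero on the cube is open and contains $0$. It is closed, by the bound just proved and the fact that $W_s\not\equiv0$. Hence it contains $1$.

For a general $q$, take the Fejér means $q_\nu$ of its even $2\pi$-periodic extension. They converge uniformly to $q$ and satisfy $\|q_\nu'\|_\infty\le\|q'\|_\infty$. The eigenfunctions converge uniformly, so $|W(z)|\le e^{\pi\|q'\|_\infty}|W(z')|$ for all $z,z'\in\Sigma$. Since $W\not\equiv0$, the claim follows.

**Step 2. Determinants for dynamic boundary conditions.** Let $\Phi(\mathbf x)=\det(\phi_k(x_j))_{0\le j,k\le n}$, with $n\ge1$. We show that there is $c_n\ne0$ such that
$$\frac{\Phi(\mathbf x)}{c_n}\asymp\int_{y\prec\mathbf x}V(y)\,dy,\qquad0\le x_0<\dots<x_n\le\pi,\tag{3.6}$$
with constants depending only on $\kappa$.

For $k\ge1$, let $w_k=-\phi_k'/\mu_k=\sin(\mu_kx+\theta_k)$. By (2.2), $w_k$ has exactly $k-1$ zeros in $[0,\pi]$, and
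$$w_k'(0)=\kappa w_k(0),\qquad w_k'(\pi)=-\kappa w_k(\pi).$$
In particular $w_1>0$ on $[0,\pi]$. Set
$$v_k=w_1\Big(\frac{w_{k+1}}{w_1}\Big)',\qquad q=-2(\log w_1)''=\frac{2\mu_1^2}{w_1^2}\in C^\infty[0,\pi].$$
Direct differentiation gives
$$-v_k''+qv_k=\mu_{k+1}^2v_k,\qquad v_k(0)=v_k(\pi)=0,\qquad(w_1v_k)'=(\mu_1^2-\mu_{k+1}^2)w_1w_{k+1}.$$
Rolle's theorem, applied to $w_{k+1}/w_1$, shows that $v_k$ has at least $k-1$ zeros in $(0,\pi)$. Applied to $w_1v_k$, it shows that there are at most $k-1$. By Sturm's oscillation theorem, $v_k$ is the $k$-th Dirichlet eigenfunction of $-\partial_{xx}+q$.

Let $n\ge2$ and $y_1<\dots<y_n$. Applying (3.1) to the functions $w_k/w_1$, we get
$$\det\big(w_k(y_j)\big)_{1\le j,k\le n}=\int_{z\prec y}\frac{\prod_{j=1}^nw_1(y_j)}{\prod_{j=1}^{n-1}w_1(z_j)}\,W(z)D(z)\,dz,$$
where $W$ is as in Step 1 with $m=n-1$. The fraction is $\asymp1$, since $\log w_1$ is Lipschitz and $\sum_j|z_j-y_j|\le\pi$. By (3.3) and (3.2), $\det(w_k(y_j))/c_n'\asymp V(y)$ for some $c_n'\ne0$. This is trivially true for $n=1$ as well. A second application of (3.1) gives (3.6).

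In particular, a nonzero element of $X_n$ has at most $n$ zeros in $[0,\pi]$, and $n$ distinct zeros determine it up to a factor.

**Step 3. Comparison with polynomials.** Fix a nondegenerate interval $J=[\alpha_1,\alpha_2]\subset(0,\pi)$. Constants may now depend on $J$. We claim that for every real polynomial $P$ of degree $n\ge1$ with all its zeros in $\cos J$, there is $u_P\in X_n$ such that
$$u_P(x)P(\cos x)\ge0\ \text{ on }[0,\pi],\qquad|u_P(x)|\asymp|P(\cos x)|\ \text{ on }J,\tag{3.7}$$
$$\max_{[0,\alpha_1]}|u_P|\asymp|u_P(0)|\asymp\sqrt n\,|P(1)|,\qquad\max_{[\alpha_2,\pi]}|u_P|\asymp|u_P(\pi)|\asymp\sqrt n\,|P(-1)|.\tag{3.8}$$
These properties pass to limits, and bounded sequences in $X_n$ have convergent subsequences. So we may assume that $P(\xi)=\prod_j(\xi-\cos s_j)$ with $s_1<\dots<s_n$ in $J$. Define
$$u_P(x)=\frac{\Phi(x,s_1,\dots,s_n)}{c_nA},\qquad A=\frac{V(s)}{n!\prod_j\sin s_j}.$$
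The sign condition in (3.7) follows from (3.6), because $\Phi$ is alternating.

Let $x\in J$ differ from all $s_j$, and let $\mathbf x$ be the increasing rearrangement of $(x,s_1,\dots,s_n)$. Put $s_0=\alpha_1$ and $s_{n+1}=\alpha_2$. If $y\prec\mathbf x$, then $y_j\in[s_{j-1},s_{j+1}]$, so $\sum_j|y_j-s_j|\le2\pi$. Since $\log\sin$ is Lipschitz on $J$, we have $\prod_j\sin y_j\asymp\prod_j\sin s_j$. By (3.2),
$$\int_{y\prec\mathbf x}V(y)\,dy\asymp\frac{V(\mathbf x)}{n!\prod_j\sin s_j}=A\,|P(\cos x)|.$$
This proves (3.7).

Now let $0\le x<\alpha_1$. For $y_1<s_1$, put
$$F(y_1)=\int V(y)\prod_{j\ge2}\sin y_j\;dy_2\cdots dy_n,$$
the integral being over $s_{j-1}<y_j<s_j$ (with $F=1$ if $n=1$). Identity (3.2) says that
$$V(s)P(\cos x')=n!\int_{x'}^{s_1}F(y)\sin y\,dy\qquad\text{for all }x'\in[0,s_1).$$
Differentiation gives $n!F(y)=V(s)P'(\cos y)$. As above, $\prod_{j\ge2}\sin y_j\asymp\prod_{j\ge1}\sin s_j$ on the domain of integration. So (3.6) yields
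$$u_P(x)\asymp\int_x^{s_1}P'(\cos y)\,dy .$$
The integrand is positive. It therefore remains to show that the integral is $\asymp\sqrt n\,P(1)$ when $x=0$.

Define $y_*\in(0,\alpha_1)$ by $1-\cos y_*=(1-\cos\alpha_1)/(2n)$, so that $y_*\asymp n^{-1/2}$. For $y\le y_*$ we have $\cos y-\cos s_j\ge(1-\frac1{2n})(1-\cos s_j)$. Hence $\frac12P(1)\le P(\cos y)\le P(1)$, and
$$P'(\cos y)=P(\cos y)\sum_j\frac1{\cos y-\cos s_j}\asymp nP(1).$$
So the integral over $[0,y_*]$ is $\asymp\sqrt n\,P(1)$. On $[y_*,s_1]$ we have $\sin y\ge c\,n^{-1/2}$, whence
$$\int_{y_*}^{s_1}P'(\cos y)\,dy\le C\sqrt n\int_0^{s_1}P'(\cos y)\sin y\,dy=C\sqrt n\,P(1).$$
This proves the first half of (3.8). The argument for $x>\alpha_2$ is symmetric.

**Step 4. Arbitrary sums of eigenfunctions.** Let $\omega\subset J$ be any measurable set of positive measure, and put
$$k_n(\xi)=\max\big\{|P(\xi)|:\ P\text{ real},\ \deg P\le n,\ \|P\circ\cos\|_\omega\le1\big\}.$$
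We prove that every $u\in X_n$ satisfies
$$|u(x)|\le C\|u\|_\omega\times\begin{cases}\sqrt n\,k_n(1),&0\le x<\alpha_1,\\ k_n(\cos x),&x\in J,\\ \sqrt n\,k_n(-1),&\alpha_2<x\le\pi.\end{cases}\tag{3.9}$$

Fix $x$, and let $r\in X_n$ be defined by $\int_\omega ru=u(x)$ for all $u\in X_n$. Then $r\ne0$, since $1\in X_n$. Also $r$ maximizes $|u(x)|/\|u\|_\omega$, so it suffices to prove (3.9) for $u=r$.

Let $s_1,\dots,s_m$ be the points of $(\alpha_1,\alpha_2)$ where $r$ changes sign, and put $Q(\xi)=\prod_j(\xi-\cos s_j)$. Then $r\cdot Q\circ\cos$ does not change sign on $J$. Since $u(x)=\int_\omega ru$, we have:

$(*)$ *If $u\in X_n\setminus\{0\}$ and $u\cdot Q\circ\cos$ does not change sign on $J$, then $u(x)\ne0$.*

Suppose $x\notin J$. If $m<n$, then $\Phi(\cdot,x,s_1,\dots,s_m)\in X_{m+1}$ contradicts $(*)$, by (3.6). Thus $m=n$, and $r$ is a multiple of $u_Q$. Now (3.9) follows from (3.7) and (3.8).

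Suppose $x\in J$. It is enough to find $P$ of degree at most $n$ with $|r|\asymp|P\circ\cos|$ on $J$. If $m\le n-2$, the function associated in Step 3 with $Q(\xi)(\xi-\cos x)^2$ contradicts $(*)$. So $m\ge n-1$. If $r$ has $n$ distinct zeros in $J$, then $r$ is a multiple of some $u_P$, and (3.7) applies.

Otherwise $m=n-1$, and $r$ vanishes at neither end of $J$. Put
$$P_1(\xi)=Q(\xi)(\cos\alpha_1-\xi),\qquad P_2(\xi)=Q(\xi)(\xi-\cos\alpha_2).$$
Choose $b_1,b_2$ so that $b_1u_{P_1}+b_2u_{P_2}$ agrees with $r$ at $\alpha_1$ and $\alpha_2$. The two functions then agree at $n+1$ points, so they are equal. On $J$ we have $u_{P_i}\cdot Q\circ\cos\ge0$, and evaluation at the two ends shows that $b_1b_2>0$. There is thus no cancellation in the sum, and $P=b_1P_1+b_2P_2$ has the required property.

**Step 5. Proof of (i).** From now on, $\omega$ is a finite union of intervals and $J$ is the convex hull of $\overline\omega$. A *gap* is a bounded component of $\mathbb R\setminus E$. We use standard potential theory [14].

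Let $\nu_\xi$ be the harmonic measure of $\overline{\mathbb C}\setminus E$ at $\xi$. The density of the equilibrium measure $\nu_\infty$ has at most inverse square root singularities at the ends of the components of $E$ [6, Theorem 2.6]. It therefore belongs to $L^{4/3}(E)$. By Harnack's inequality, $\nu_\xi\le C\nu_\infty$ whenever $g(\xi)\ge\gamma/2$.

Let $\deg P\le n$ and $\|P\circ\cos\|_\omega\le1$, so that $\|P\|_{L^2(E)}\le1$. The function $\log|P|-ng$ is subharmonic and bounded above in $\overline{\mathbb C}\setminus E$. For $g(\xi)\ge\gamma/2$, Hölder's inequality therefore gives
$$\log|P(\xi)|-ng(\xi)\le\int\log|P|\,d\nu_\xi\le C\int|P|^{1/2}d\nu_\infty\le C.$$
Applying the maximum principle on $\{g\le\gamma/2\}$, we conclude that
$$k_n(\xi)\le C\exp\big(n\max\{g(\xi),\gamma/2\}\big),\qquad\xi\in[-1,1].\tag{3.10}$$
With (3.9), this proves the first inequality in (1.7). It also proves the second when $\sigma=1/2$.

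Let $\sigma=-1/2$. Then $g(\pm1)<\gamma$, so by (3.9) and (3.10) the part of $\|u\|_1$ coming from $[0,\pi]\setminus J$ is at most $Cn^{-1/2}e^{\gamma n}\|u\|_\omega$. On each gap,
$$g''(\xi)=-\int(\xi-\zeta)^{-2}\,d\nu_\infty(\zeta)\le-\tfrac14.$$
Hence $g(\xi)\le\gamma-(\xi-\xi_*)^2/8$ there, where $\xi_*$ is the maximum point of $g$ in that gap. It follows that $\int_Jk_n(\cos x)\,dx\le Cn^{-1/2}e^{\gamma n}$, which completes the proof of (i).

**Step 6. Proof of (ii).** For $n=1$ take $u=1$. Let $n\ge2$ and $k=\lfloor n/2\rfloor$, and write $\|\cdot\|_E$ for the supremum norm on $E$.

We use the following facts from [6, Theorem 1.3 and the consequences of Theorem 1.1]. The monic polynomial of degree $k$ with least norm on $E$ has simple real zeros in the convex hull of $E$, with at most one in each gap. By the Totik–Widom theorem, its norm is at most $C_E(\operatorname{cap}E)^k$.

Move each zero lying in a gap to a nearest point of $E$. Each move multiplies the modulus on $E$ by at most $2$. We obtain a monic polynomial $Q$ of degree $k$, with all zeros in $E$, such that $\|Q\|_E\le C(\operatorname{cap}E)^k$.

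The function $H=kg-\log(|Q|/\|Q\|_E)$ is harmonic in $\overline{\mathbb C}\setminus E$, and it is nonnegative by the Bernstein–Walsh inequality. Moreover,
$$H(\infty)=\log\frac{\|Q\|_E}{(\operatorname{cap}E)^k}\le C.$$
By Harnack's inequality, $H$ is bounded on each compact subset of $\mathbb C\setminus E$, uniformly in $k$. So $P=Q^2/\|Q\|_E^2$ satisfies $0\le P\le1$ on $E$, and $P\ge c\,e^{ng}$ on any fixed compact subset of $[-1,1]\setminus E$.

Take $u=u_P\in X_{2k}\subset X_n$. By (3.7), $u\ge0$ and $\|u\|_\omega\le C$. If $\sigma=1/2$, then (3.8) gives $u(0)+u(\pi)\ge c\sqrt n\,e^{\gamma n}$. If $\sigma=-1/2$, then $g(\xi_*)=\gamma$ at a point $\xi_*$ of a gap, and $g(\xi)\ge\gamma-C(\xi-\xi_*)^2$ near $\xi_*$. In that case (3.7) gives $\int_Ju\ge c\,n^{-1/2}e^{\gamma n}$. This proves (1.8).

**Step 7. Proof of (iii).** By (i),
$$\|u\|\le R_n\|u\|_\omega\quad\text{on }X_n,\qquad R_n=C_0n^{1/2}e^{\gamma n}.$$
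Choose $B$ such that $1+R_n\le e^{Bn}$ for all $n\ge1$. If $n\ge\Lambda+B/t$, then $tn^2\ge t\Lambda^2+Bn$. Consequently
$$(1+R_n)e^{-tn^2}\le\varepsilon\qquad\text{for }\ n=\lceil\Lambda(t,\varepsilon)+B/t\rceil.\tag{3.11}$$

Take $t=T$ and $\varepsilon=\|U(T)\|/(2\|U^0\|)\in(0,\frac12]$. Write $U(T)=u+Z$ with $u\in X_n$ and $Z\perp X_n$. Since $\mu_{n+1}>n$, we have $\|Z\|\le e^{-Tn^2}\|U^0\|$. Therefore
$$\|U(T)\|\le R_n\|U(T)\|_\omega+(1+R_n)\|Z\|\le R_n\|U(T)\|_\omega+\tfrac12\|U(T)\|.$$
As $n\le1+\Lambda+B/T$, this gives (1.9). ∎

## 4. Approximate impulse controllability

We use the notion of cost from [3].

**Definition 4.1.** A control $h\in L^2(\omega)$ is *admissible* for $(\Psi^0,\varepsilon)$ if the solution of (1.1) satisfies $\|\Psi(T)\|\le\varepsilon\|\Psi^0\|$. The *cost* is
$$K(T,\varepsilon)=\sup_{\|\Psi^0\|=1}\ \inf\{\|h\|_\omega:\ h\text{ is admissible for }(\Psi^0,\varepsilon)\}.$$

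**Theorem 4.2.** *Let $\omega\Subset(a,b)$ be a nonempty finite union of open intervals, and let $\gamma,\sigma$ be given by (1.4). There is $C=C(a,b,\omega)$ such that, for all $0<\tau<T$ and $0<\varepsilon\le1/2$,*
$$M^{-1}(1+\Lambda)^{\sigma}e^{\gamma\Lambda}\le K(T,\varepsilon)\le M\min\big\{(1+\Lambda)^{1/2},\,(1+\tau^{-1/4})(1+\Lambda)^{\sigma}\big\}\,e^{\gamma\Lambda},\tag{4.1}$$
*where*
$$\Lambda=\frac{b-a}\pi\sqrt{\frac{\log(1/\varepsilon)}{T-\tau}},\qquad M=e^{C(1+\frac1{T-\tau})}.$$
*The lower bound already holds for the constant initial datum of norm one.*

*Proof.* Put $t=T-\tau$, let $R_n$ be as in Step 7, and define
$$S_n=\max_{u\in X_n\setminus\{0\}}\frac{\|e^{\tau\mathbf A}u\|}{\|u\|_\omega}.$$
By contractivity, $S_n\le R_n$. By (2.3) and (1.7), $S_n\le C(1+\tau^{-1/4})n^\sigma e^{\gamma n}$.

*Upper bound.* Let $\|\Psi^0\|=1$. By the Riesz representation theorem, there is a unique $h$ in the restriction of $X_n$ to $\omega$ such that
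$$\int_\omega hu=-\langle\Psi^0,e^{\tau\mathbf A}u\rangle\qquad\text{for all }u\in X_n,\tag{4.2}$$
and $\|h\|_\omega\le S_n$. By (2.1), $\Psi(\tau)\perp X_n$ and $\|\Psi(\tau)\|\le1+S_n$. Hence
$$K(T,\varepsilon)\le S_n\qquad\text{whenever}\qquad(1+S_n)e^{-t\mu_{n+1}^2}\le\varepsilon.\tag{4.3}$$
The integer $n$ of (3.11) satisfies this condition. It also satisfies $\frac12(1+\Lambda)\le n\le1+\Lambda+B/t$. The two bounds on $S_n$ now give the right side of (4.1).

*Lower bound.* Let $\|\Psi^0\|=1$, let $h$ be admissible, and let $u\in X_n\setminus\{0\}$. The element $e^{-t\mathbf A}u$ of $X_n$ has norm at most $e^{t\mu_n^2}R_n\|u\|_\omega$. By (2.1),
$$\langle\Psi(T),e^{-t\mathbf A}u\rangle=\langle\Psi^0,e^{\tau\mathbf A}u\rangle+\int_\omega hu.$$
Therefore
$$\|h\|_\omega\ge\frac{\langle\Psi^0,e^{\tau\mathbf A}u\rangle}{\|u\|_\omega}-\varepsilon e^{t\mu_n^2}R_n.\tag{4.4}$$

Take $\Psi^0=\phi_0/\|\phi_0\|$, which is fixed by the semigroup, and take $u$ from Lemma 1.1(ii). Since $u\ge0$, we have $\langle\Psi^0,e^{\tau\mathbf A}u\rangle\ge c\|u\|_1$. Using $\mu_n<n$ and $\sigma\ge-1/2$, we get
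$$\|h\|_\omega\ge n^\sigma e^{\gamma n}\big(c_1-C_0\,n\,\varepsilon e^{tn^2}\big)$$
for some $c_1>0$. Choose $B'>0$ such that $C_0ne^{-B'n}\le c_1/2$ for all $n\ge1$.

If $\Lambda\ge1+B'/t$, take $n=\lfloor\Lambda-B'/t\rfloor\ge1$. Then $tn^2\le t\Lambda^2-B'n$, that is, $\varepsilon e^{tn^2}\le e^{-B'n}$. So $\|h\|_\omega\ge\frac{c_1}2n^\sigma e^{\gamma n}$. Since $n\le1+\Lambda\le n+2+B'/t$, the left side of (4.1) follows.

If $\Lambda<1+B'/t$, pair $\Psi(T)$ with $\phi_0$. This gives $|\omega|^{1/2}\|h\|_\omega\ge(1-\varepsilon)\|\phi_0\|$, and hence $\|h\|_\omega\ge1/2$. In this range $(1+\Lambda)^\sigma e^{\gamma\Lambda}\le e^{C(1+1/t)}$, so the left side of (4.1) holds after enlarging $C$. ∎

The next theorem covers all the control regions considered in [3], as well as measurable ones.

**Theorem 4.3.** *Let $\omega\Subset(a,b)$ be measurable with $|\omega|>0$, and let $I$ be an open interval with $\omega\subset I\Subset(a,b)$. Let*
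$$\gamma'>\gamma^*:=2\log\cot\frac{\pi|\omega|}{4(b-a)}.$$
*Then, with $\Lambda$ and $M$ as in Theorem 4.2 and $C=C(a,b,\omega,I,\gamma')$,*
$$M^{-1}e^{\gamma(I)\Lambda}\le K(T,\varepsilon)\le Me^{\gamma'\Lambda}\qquad(0<\tau<T,\ 0<\varepsilon\le\tfrac12).$$
*The number $\gamma^*$ cannot be replaced by a smaller one depending only on $a$, $b$ and $|\omega|$.*

*Proof.* Enlarging the control region cannot increase the cost. So the lower bound follows from Theorem 4.2 applied to $I$.

For the upper bound we use the sharp Remez inequality for even trigonometric polynomials [9, 16]. It states that if $\deg P\le n$ and $|P(\cos x)|\le1$ on a subset of $[0,\pi]$ of measure at least $m\in(0,\pi)$, then
$$\max_{[-1,1]}|P|\le T_{2n}\Big(\frac1{\sin(m/2)}\Big)\le\cot^{2n}\frac m4,$$
where $T_{2n}$ is the classical Chebyshev polynomial.

In the rescaled variables, choose $m<|\omega|$ with $2\log\cot(m/4)<\gamma'$. If $\|P\circ\cos\|_\omega\le1$, then $|P\circ\cos|\le(|\omega|-m)^{-1/2}$ on a set of measure at least $m$. Hence $k_n\le C\cot^{2n}(m/4)$ on $[-1,1]$. By (3.9), $\|u\|\le Ce^{\gamma'n}\|u\|_\omega$ on $X_n$. The arguments for (3.11) and (4.3) apply with $R_n=Ce^{\gamma'n}$ and give the upper bound.

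Finally, by (1.6), the rate of an interval of length $|\omega|$ tends to $\gamma^*$ as the interval approaches an endpoint. With Theorem 4.2, this proves the last assertion. ∎

We can now locate the best constants in (1.2).

**Corollary 4.4.** *Let $\omega$ and $C$ be as in Theorem 4.2. For $\delta>0$, let $\mathcal M_2^*(\delta)$ be the infimum of the numbers $\mathcal M_2$ for which (1.2) holds, with some $\mathcal M_1$, for all $0<\tau<T$ and $0<\varepsilon\le1/2$. Then*
$$\Big|\mathcal M_2^*(\delta)-\frac{(b-a)^2\gamma^2}{4\pi^2\delta}\Big|\le C\qquad\text{for every }\delta>0.$$

*Proof.* Here we keep the original variables. For $\gamma'>\gamma$ we have $(1+\Lambda)^{1/2}e^{\gamma\Lambda}\le C_{\gamma'}e^{\gamma'\Lambda}$. Combining (4.1) with (1.10) and letting $\gamma'\downarrow\gamma$ gives the upper bound on $\mathcal M_2^*(\delta)$.

For the lower bound, put $t=T-\tau$ and choose $\log(1/\varepsilon)=\kappa^2\gamma^2/(4\delta^2t)$. Then (1.10) with $\gamma'=\gamma$ is an equality. Insert this in the left side of (4.1), compare with (1.2), and let $t\to0$. ∎

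## 5. An algorithm for computing impulse controls of optimal order

The control (4.2) can be computed without knowing the constants in the proofs. In the rescaled variables, let $\hat\phi_k=\phi_k/\|\phi_k\|$, and proceed as follows.

1. For $n=1,2,\dots$, form $G_n=\big(\int_\omega\hat\phi_j\hat\phi_k\big)_{0\le j,k\le n}$ and $D_n=\operatorname{diag}(e^{-\tau\mu_k^2})_{0\le k\le n}$.
2. Compute $S_n^2$ as the largest eigenvalue of $D_nG_n^{-1}D_n$. Stop at the first $n$ with $(1+S_n)e^{-(T-\tau)\mu_{n+1}^2}\le\varepsilon$.
3. Solve $G_n\mathbf h=-D_n\big(\langle\Psi^0,\hat\phi_k\rangle\big)_{0\le k\le n}$, and set $h=\sum_k\mathbf h_k\hat\phi_k$ on $\omega$.

For $\omega$ as in Theorem 4.2, the loop stops no later than the index in (3.11). The resulting control is admissible and linear in $\Psi^0$. Since $S_n$ is nondecreasing, $\|h\|_\omega/\|\Psi^0\|$ obeys the upper bound in (4.1). So, in exact arithmetic, the worst-case norm of this control is within a factor independent of $\varepsilon$ of the optimal cost.

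## 6. Conclusions and Remarks

For finite unions of intervals, the polynomial bound (1.2) has been replaced by the exact order (1.5).

In general, (1.5) cannot be upgraded to an equivalence $K\sim c\,\Lambda^\sigma e^{\gamma\Lambda}$. To see this, work in the rescaled variables and suppose $t=T-\tau>\gamma/2$. Optimizing (4.4) over $\Psi^0$ and $u$ gives $K\ge S_n-\varepsilon e^{t\mu_n^2}R_n$, and (1.8) gives $S_n\ge cR_n/n$. Together with (4.3), this shows that $K=S_n(1+O(1/n))$ whenever
$$t\mu_n^2+2\log n\le\log\frac1\varepsilon\le t\mu_{n+1}^2-\log(1+R_n).$$
Since $\mu_n=n-1+o(1)$, the corresponding values of $\Lambda$ fill an interval of length $1-\gamma/(2t)+o(1)$. The cost is asymptotically constant on this interval, while $e^{\gamma\Lambda}$ is not. Hence $K/(\Lambda^\sigma e^{\gamma\Lambda})$ has no limit as $\varepsilon\to0$.

Two questions are not settled here. We have not found the best constant in the factor $e^{C/(T-\tau)}$, which governs the limit $T-\tau\to0$ at fixed $\varepsilon$. Also, for an arbitrary measurable or open $\omega$, Theorem 4.3 bounds $(\log K)/\Lambda$ from both sides as $\varepsilon\to0$, but does not assert that it converges.
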